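# The cost of escaping third order saddle points under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar and Ge showed that third order local minima of smooth functions can be approximated in polynomial time, and asked whether this extends to constrained problems. We show how far it extends. Under $m$ linear inequalities, finding such a point is at least as hard as deciding satisfiability of an arbitrary Boolean formula in $m$ variables. A running time of $b^m\cdot\mathrm{poly}$ with $b<2$ would therefore beat exhaustive search for all formulas. We give a matching algorithm for every $b>2$, which works on every polyhedron, with no constraint qualification and no condition number. For curved constraints the same guarantee is NP-hard, already on the unit ball cut by one halfspace. Finding an exact third order local minimum is NP-hard under three convex quadratic constraints.

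## 1 Introduction

A basic question about local search is which saddle points it can escape efficiently. Without constraints the answer is well understood. Negative curvature leads out of strict saddle points [NP06]. Anandkumar and Ge [AG16] showed that third derivatives lead out of many degenerate ones, and that the corresponding problem at order four is NP-hard.

Order three is tractable for a special reason. A cubic form is odd, so unless it vanishes, either a random direction or its opposite makes it negative. Constraints destroy this symmetry, because the opposite of a feasible direction need not be feasible. Whether a third order algorithm exists for constrained problems is left open in [AG16].

With many inequalities even order two is NP-hard [MK87]. The real question is therefore the dependence on the number $m$ of constraints when the dimension $n$ is large. At order two, a step costs $2^m\mathrm{poly}(n,m)$ under linear constraints, and polynomial time under any fixed number of quadratic constraints. We show that the first fact survives at order three, that the base 2 is then tied to satisfiability, and that the second fact fails.

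The lower bound comes from the *unconstrained* variables. Suppose $t_1,\dots,t_m$ must be nonnegative and the remaining variables $u$ are free. In a quadratic form, a Schur complement eliminates $u$ and leaves only $O(m^2)$ coefficients. A cubic form can contain terms $t_i(u_j-u_k)^2$. Eliminating $u$ then computes the conductance of an arbitrarily large electrical network whose switches are the $t_i$.

### 1.1 Summary of Results

A feasible point $x$ is a third order local minimum if $f(y)\ge f(x)-O(\|y-x\|^4)$ for feasible $y$ near $x$. Definition 2 gives the approximate version.

**Theorem 1** (Informal). *If approximate third order local minima under $m$ sign constraints can be found in time $\mathsf T(m)\cdot\mathrm{poly}$, then satisfiability of Boolean formulas in $m$ variables can be decided in time $\mathsf T(m)\cdot\mathrm{poly}$ (see Theorem 8).*

The reduction spends one constraint per Boolean variable and none on the gates. The next result shows that the problem is essentially no harder than exhaustive search.

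**Theorem 2** (Informal). *For every $b>2$, an approximate third order local minimum under any $m$ linear inequalities can be found in time $b^m\cdot\mathrm{poly}$. As the error tends to zero, all limit points are third order local minima (see Theorems 6 and 7).*

This guarantee does not depend on the angles between the constraints. That feature is special to polyhedra.

**Theorem 3** (Informal). *The guarantee of Theorem 2 is NP-hard to achieve on the intersection of the unit ball with one halfspace. Finding an exact third order local minimum is NP-hard under one linear and two convex quadratic constraints (see Theorem 9).*

### 1.2 Related Work

For second order points under constraints, see [MOJ18, NR20]. Nouiehed and Razaviyayn [NR20] handle a small number of linear inequalities by enumerating active sets, as in [HS13, BM14]. A weaker second order notion, which only tests curvature along the active face, is studied in [KPP26]. The classical hardness proofs at order two start from Subset Sum or Clique [MK87, MS65]. Both problems have algorithms with base below 2, so these proofs do not identify the base.

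At order three, Zhu, Han and Jiang [ZHJ22] give an adaptive unconstrained method. Cartis, Gould and Toint [CGT18, CGT20] bound the number of derivative evaluations at every order, with constraints. Their methods assume that a polynomial model can be minimized globally over a feasible neighborhood, which is NP-hard for cubics [Nes03]. We count the cost of this step. Our algorithm uses an observation of Ahmadi and Zhang [AZ22] on local minima of cubics.

We do not assume the (strong) exponential time hypothesis. Subexponential algorithms for CNF formulas of bounded width were announced in 2026; see [KPSXZ26] for a statement. Following [AHVW16], we reduce from general formulas instead. For these we know of no algorithm with running time $b^m\mathrm{poly}(\text{size})$ and $b<2$.

## 2 Preliminaries

### 2.1 Constrained Local Minima

We minimize a $C^3$ function $f$ over a closed convex set $X\subseteq\mathbb R^n$ defined by $m\ge1$ inequalities, starting from $x_0\in X$.

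**Assumption 1.** The gap $\Delta=f(x_0)-\inf_Xf$ is finite, $\nabla^3f$ is $L$-Lipschitz on $X$, and $\|\nabla^3f\|\le L$ on the level set $\{x\in X:f(x)\le f(x_0)\}$.

The two derivative bounds follow from the assumptions of [AG16]. If $f_x$ is the cubic Taylor polynomial at $x$, then
$$|f(y)-f_x(y)|\le \tfrac L{24}\|y-x\|^4\qquad(x,y\in X).\tag{1}$$

**Definition 1.** A point $x\in X$ is a *third order local minimum* if there is a $C$ such that $f(y)\ge f(x)-C\|y-x\|^4$ for all $y\in X$ close enough to $x$.

**Definition 2.** A point $x\in X$ is an *$(\epsilon,C,\alpha)$-point* if
$$f(y)\ge f(x)-\epsilon-C\|y-x\|^{3+\alpha}\qquad\text{for all }y\in X\text{ with }\|y-x\|\le1 .$$
A *solver* is an algorithm that, given $\epsilon>0$, returns such a point, where $\alpha\in(0,1]$ is a fixed constant and $C$ is a fixed polynomial in $n,m,L$.

To interpret this, fix a small $\gamma$, and take $r=(\gamma/C)^{1/\alpha}$ and $\epsilon=\gamma r^3$. Both are inverse polynomial, and no feasible step of length at most $r$ gains more than $2\gamma r^3$. Our lower bounds hold for every choice of $\alpha$ and of the polynomial $C$.

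### 2.2 Notation and Model of Computation

Vectors carry the Euclidean norm, and matrices and tensors the spectral norm. We write $B_r$ for the ball of radius $r$ around $0$. A polyhedron is $P=\{z:s_i(z)\ge0,\ i\in[m]\}$ with affine functions $s_i$. Constraint $i$ is *tight* at $z$ if $s_i(z)=0$, and $\nu(z)$ is the number of tight constraints. For $S\subseteq[m]$ let $A_S=\{z:s_i(z)=0\text{ for }i\in S\}$.

For algorithms we count operations on real numbers. Eigendecompositions, roots of univariate polynomials and convex programs of polynomial size are treated as exact subroutines of polynomial cost. We do not analyze rounding errors (see Remark 2). The reductions produce rational data of polynomial length, so they also apply to Turing machines.

## 3 Overview of Two Tractable Subproblems

The algorithm relies on two known facts. The first is that quadratic models can be minimized by enumerating active sets. We include a proof in Appendix A.1 because we need the base 2.

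**Lemma 1** (cf. [HS13, BM14]). *If $0\in P$, a quadratic polynomial can be minimized over $P\cap B_r$ in $2^m\mathrm{poly}(n,m)$ operations.*

The second is that a convex program does at least as well as any local minimum of a cubic.

**Lemma 2** (cf. [AZ22]). *Let $p$ be a cubic polynomial, and let $Y$ be a convex subset of an affine space $a+V$. The set $\{z\in Y:\nabla^2p(z)\succeq0\text{ on }V\}$ is convex, and $p$ is convex on it. It contains every point of $Y$ that is a local minimum of $p$ on $a+V$.*

This holds because $\nabla^2p$ is affine in $z$ and is positive semidefinite on $V$ at a local minimum.

## 4 Third Order Condition on a Polyhedron

On a polyhedron, third order optimality is determined by feasible rays. In particular the exponent $3+\alpha$ loses nothing in the limit.

**Theorem 4.** *Let $X$ be a polyhedron and let Assumption 1 hold. For $x\in X$ the following are equivalent.*

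1. *$x$ is a third order local minimum.*
2. *$f(y)\ge f(x)-o(\|y-x\|^3)$ as $y\to x$ in $X$.*
3. *For every feasible direction $d$, the first nonzero number among $\nabla f(x)(d)$, $\nabla^2f(x)(d,d)$, $\nabla^3f(x)(d,d,d)$, if there is one, is positive.*

The quadratic model grows quadratically away from its zero set, and this growth absorbs the cubic term up to a fourth order error. The proof is in Appendix A.2.

## 5 Algorithm for Linear Constraints

Minimizing the cubic model over a ball is NP-hard. We can nevertheless almost match its minimum if we allow a longer step.

**Theorem 5** (Cubic step). *For every $b>2$ there are a constant $\kappa\ge1$ and an algorithm with the following guarantee. The input is a polyhedron $P\ni0$, a cubic polynomial $p$ with $\|\nabla^3p\|\le1$, and a number $K\ge K_0:=1000+n+m$. After $b^m\mathrm{poly}(n,m)$ operations the algorithm returns $z\in P$ with*
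$$\|z\|\le K^\kappa,\qquad p(z)\le\min_{P\cap B_1}p+2/K .$$

Nothing is assumed about $P$ or about the linear and quadratic terms of $p$.

The idea is to guess a face and split its directions into bounded ones and almost free ones. A significant cubic term or negative curvature in the free directions gives a large decrease. If there is neither, a small quadratic penalty creates a local minimum on some subface, and Lemma 2 applies.

Enumerating all faces together with all their subfaces would cost up to $3^m$. We therefore search only subfaces of small codimension. The next lemma shows that when this search fails, an almost equally good point has many more tight constraints.

Fix $\delta\in(0,1/10]$, and put $J=\lceil1/\delta\rceil$ and $\kappa_1=3\cdot26^J$. With $h_2$ the binary entropy, let
$$N_\delta=\sum_{j\le2\delta m+1}\binom{2m+1}{j}\le(2m+2)\,4^{h_2(\delta)m}.$$

**Lemma 3.** *Let $P,p$ be as in Theorem 5 and let $R\ge K_0$. In $2^mN_\delta\,\mathrm{poly}(n,m)$ operations one can compute a list $\mathcal L_R\subseteq P\cap B_{R^{\kappa_1}}$ with the following property. For every $y\in P\cap B_R$ there is $z\in P\cap B_{R^{\kappa_1}}$ such that $p(z)\le p(y)+1/R$, and either $z\in\mathcal L_R$ or $\nu(z)>\nu(y)+\delta m$.*

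The proof is in Appendix A.3.

*Proof of Theorem 5.* Choose $\delta$ with $2\cdot4^{h_2(\delta)}\le b$. Let $R_0=K$ and $R_{j+1}=R_j^{\kappa_1}$. Return the best point in the lists $\mathcal L_{R_0},\dots,\mathcal L_{R_{J-1}}$. Its norm is at most $K^\kappa$ with $\kappa=\kappa_1^J$.

For the analysis, start from a minimizer of $p$ on $P\cap B_1$ and apply Lemma 3 repeatedly. Since $\nu\le m$, the second alternative occurs at most $J-1$ times. So we reach a listed point, and the total increase in $p$ is at most $\sum_j1/R_j\le2/K$. ∎

We use this step at all scales. Put $\alpha=1/(4\kappa+1)$ and $C_0=LK_0^{4\kappa}$.

> **Algorithm 1** (Constrained third order optimization)
>
> Set $x=x_0$. Let $r_{\min}$ be the first of $1,\frac12,\frac14,\dots$ with $C_0r_{\min}^3\le\epsilon/2$. Repeat:
>
> 1. For each $r\in\{1,\frac12,\dots,r_{\min}\}$, apply Theorem 5 with $P=(X-x)/r$, $p(z)=f_x(x+rz)/(Lr^3)$ and $K=K_0r^{-\alpha}$. If the output is $z$, set $y_r=x+rz$.
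> 2. If $f(y_r)<f(x)-\epsilon/2$ for some $r$, replace $x$ by $y_r$. Otherwise return $x$.

**Theorem 6.** *Let $X$ be any polyhedron, let $b>2$, and let Assumption 1 hold. Algorithm 1 returns an $(\epsilon,16C_0,\alpha)$-point within $1+2\Delta/\epsilon$ iterations. Each iteration takes $b^m\mathrm{poly}(n,m)\log(2+L/\epsilon)$ operations.*

*Proof.* Every iteration but the last lowers $f$ by more than $\epsilon/2$. This bounds the number of iterations and keeps $x$ in the level set, so $\|\nabla^3p\|\le1$.

For $y\in X$ with $\|y-x\|\le r$, Theorem 5 and (1) give
$$f(y_r)\le f(y)+\frac{2Lr^3}{K}+\frac L{24}\big(1+K^{4\kappa}\big)r^4\le f(y)+C_0r^{3+\alpha},$$
because $4-4\kappa\alpha=3+\alpha$. At termination we thus have $f(y)\ge f(x)-\epsilon/2-C_0r^{3+\alpha}$.

Take the smallest available scale $r\ge\|y-x\|$. Either $r=r_{\min}$ and the last term is at most $\epsilon/2$, or $r<2\|y-x\|$ and it is at most $16C_0\|y-x\|^{3+\alpha}$. ∎

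**Theorem 7.** *Run Algorithm 1 with $\epsilon=1,\frac12,\frac14,\dots$, each time starting from the previous output. Every limit point of the outputs is a third order local minimum. If the level set is compact, a limit point exists.*

*Proof.* The outputs stay in the level set, and $C_0$ and $\alpha$ do not depend on $\epsilon$. A limit point $x$ therefore satisfies $f(y)\ge f(x)-16C_0\|y-x\|^{3+\alpha}$ for feasible $y$ with $\|y-x\|<1$. Apply Theorem 4. ∎

The degree of the polynomial $C_0$ is very large. The purpose of the algorithm is to show that the following lower bound has the right base.

## 6 Hardness for Finding a Constrained Third Order Local Minimum

### 6.1 Linear Constraints

Our hard instances have the form
$$f(z)=c(z)+\|z\|^4,\qquad X=\{z\in\mathbb R^n:z_1,\dots,z_m\ge0\},\qquad x_0=0,\tag{2}$$
where $c$ is a cubic form with integer coefficients bounded by $\mathrm{poly}(n)$. The gradient and Hessian vanish at the origin. The level set lies in the ball of radius $\|\nabla^3c\|$, so Assumption 1 holds with $L,\Delta\le\mathrm{poly}(n)$.

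**Theorem 8.** *Suppose a solver runs in time $\mathsf T(m)\,\mathrm{poly}(n,1/\epsilon)$ on the instances (2). Then satisfiability of any Boolean formula $\varphi$ in $m$ variables can be decided in time $\mathsf T(m)\,\mathrm{poly}(m,|\varphi|)$.*

*The same conclusion holds if, in time $\mathsf T(m)\,\mathrm{poly}(n)$, one can test whether the origin is a third order local minimum, or find a third order local minimum in a form that can be compared with $0$.*

The construction combines a Motzkin–Straus type argument [MS65] with the Dirichlet energy of a network. Let $G$ be a multigraph on $N$ vertices with distinct terminals $v_0,v_1$. Each edge $e$ has a label $i(e)\in[m]$, and parallel edges have distinct labels. Say that $S\subseteq[m]$ *connects* if the edges with labels in $S$ join $v_0$ to $v_1$.

Use variables $t\in\mathbb R^m_{\ge0}$ and one free variable $u_j$ for each nonterminal vertex, so that $n=m+N-2$. Put $s=\sum_it_i$, $u_{v_0}=0$ and $u_{v_1}=s$. For $2\le w\le m$ define
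$$c(t,u)=(w-1)\,s\,\|t\|^2-s^3+2mN\sum_{e=\{j,k\}}t_{i(e)}(u_j-u_k)^2 .\tag{3}$$

**Lemma 4.** *If every set of size $w$ connects, then $c\ge0$ on $X$. Otherwise $c(v)\le-n^{-3}$ for some unit vector $v\in X$.*

*Proof.* Suppose every set of size $w$ connects. If $s=0$ then $c=0$, so by homogeneity assume $s=1$. Let $\mu$ be the $w$-th largest coordinate of $t$.

The labels of the $w$ largest coordinates connect. Hence some path of at most $N$ edges joins the terminals and has $t_{i(e)}\ge\mu$ on each edge. By Cauchy–Schwarz, the last term of (3) is at least $2mN\cdot\mu/N=2m\mu$.

The $w-1$ largest coordinates have sum $a\ge1-m\mu$. Therefore
$$(w-1)\|t\|^2\ge a^2\ge2a-1\ge1-2m\mu,$$
and $c\ge0$.

Now suppose a set $S$ of size $w$ does not connect. Let $t$ be the uniform distribution on $S$. Let $u$ be the indicator of the vertices joined to $v_1$ by edges with labels in $S$. The last term of (3) vanishes, so $c=-1/w\le-1/n$. Since $\|(t,u)\|^2\le n$, normalizing gives $v$. ∎

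The term $\|z\|^4$ turns the sign of $c$ into a search problem, as the term $\|x\|^6$ does in the hardness proof of [AG16]. We need a quantitative version, proved in Appendix A.4.

**Lemma 5.** *In (2), suppose $c(v)\le-\gamma$ for a unit vector $v\in X$, where $0<\gamma\le1$. Let $C\ge1$, $r=(\gamma/(64C))^{1/\alpha}$ and $\epsilon\le r^5/(300C)$. Then every $(\epsilon,C,\alpha)$-point $z$ has $f(z)<0$.*

*Proof of Theorem 8.* Check the assignments of weight $0$, $1$ and $m$ directly. For each other weight $w$ we use Berkowitz's slice construction [Ber82]. Push the negations in $\neg\varphi$ to the leaves. Replace each leaf $\neg\xi_i$ by a monotone formula saying that at least $w$ of the other variables are true. Such formulas can be built in polynomial time by unfolding a sorting network of depth $O(\log m)$ [AKS83]. The result is a monotone formula that agrees with $\neg\varphi$ on assignments of weight $w$.

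Turn this formula into a graph $G$, with an edge for each leaf, series composition for AND, and parallel composition for OR. Delete duplicate edges. A set of size $w$ fails to connect exactly when its indicator vector satisfies $\varphi$. Form the instance (2) from (3). It has exactly $m$ constraints.

If no assignment of weight $w$ satisfies $\varphi$, then $f\ge0$ on $X$ by Lemma 4. At any feasible $z\ne0$ we have $\langle\nabla f(z),z\rangle=3c(z)+4\|z\|^4>0$. So the origin is the only third order local minimum.

If some assignment of weight $w$ satisfies $\varphi$, the direction $v$ shows that the origin is not a third order local minimum. By Lemma 5, a solver called with a suitable $\epsilon=1/\mathrm{poly}(n)$ returns a point with $f<0$.

Each of the three tasks therefore decides satisfiability in at most $m$ calls. ∎

### 6.2 Curved Constraints

**Theorem 9.**

1. *Unless P = NP, no solver runs in polynomial time on intersections of the unit ball with one halfspace. This holds even when $f$ is a cubic polynomial, $L=1$, $\Delta\le2$ and $X\supseteq B_{1/2}$.*
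2. *On the set $X=\{(t,s,x)\in\mathbb R^2\times\mathbb R^{n-2}:t\ge s^2,\ t\ge\|x\|^2,\ s\ge0\}$, it is NP-hard to find a third order local minimum of a quartic polynomial with compact feasible level sets.*

Both parts reduce from maximizing a cubic form over a ball. In part 1 the halfspace removes a shallow cap and leaves a small flat disc. On that disc, Definition 2 forces nearly global optimality. In part 2 the linear and quadratic terms of $f$ confine the escape directions to the cone $\|x\|\le s$, so the hard problem appears at every scale. The proof is in Appendix A.5.

**Remark 1.** This hardness first appears at order three. Under a fixed number of quadratic constraints, one of them a ball, a quadratic can be minimized to any accuracy in polynomial time [Bie16]. Second order trust region steps are therefore tractable on both families.

## 7 Conclusion

Third order local search extends to all polyhedra at a cost of essentially a factor 2 per inequality. Lowering that factor would lower it for formula satisfiability as well. With curved constraints, two or three inequalities already make the problem NP-hard.

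Some questions remain. Can Theorem 6 be proved with $\alpha=1$, or with a practical constant $C$? Can the base 2 be beaten at order two, where the free variables can no longer encode a network?

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $q$ be the quadratic. For each $S\subseteq[m]$ we define $O(n)$ connected *pieces* of $A_S\cap B_r$, on each of which $q$ is constant. If $A_S\cap B_r$ is a single point, that point is the only piece.

Otherwise, if it is nonempty, it is a ball in $A_S$ of radius $r'>0$. Use orthonormal coordinates centered at its center, in which $\nabla q(z)=g+Hz$. The set $\{Hz=-g,\ \|z\|\le r'\}$, if nonempty, is one piece. The others are the connected components of the sets
$$\{(H+\mu I)z=-g,\ \|z\|=r'\},\qquad\mu\in\mathbb R.$$

Such a set is nonempty only if $-\mu$ is an eigenvalue of $H$, or $\mu$ is one of the at most $2n$ roots of $\|(H+\mu I)^{-1}g\|^2=r'^2$. It is then one point, two points or a connected sphere. It consists of critical points of $q$ on the boundary sphere, so $q$ is constant on each component.

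The algorithm picks one point from every piece and returns the best feasible one.

Let $z^*$ be a global minimizer with as many tight constraints as possible, and let $S$ be its tight set. Then $z^*$ is a local minimum of $q$ on $A_S\cap B_r$, so it lies in a piece. If that piece left $P$, a path in it starting at $z^*$ would reach a global minimizer with an additional tight constraint. Hence the whole piece is feasible and optimal. ∎

### A.2 Proof of Theorem 4

Clearly 1 implies 2, and 2 implies 3 by restricting to rays. Assume 3. Let $\mathcal C$ be the cone of feasible directions at $x$, let $T=\nabla^3f(x)$, and let $q(d)=\nabla f(x)(d)+\frac12\nabla^2f(x)(d,d)$. We use two facts about a quadratic polynomial $q$.

- On a polyhedral cone, $0$ is a local minimum of $q$ if the linear part is nonnegative on the cone, and the quadratic part is nonnegative at the points of the cone where the linear part vanishes [Con80].
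- If $Y$ is a polytope and $Z=\{d\in Y:q(d)=0\}$ is nonempty, then $|q(d)|\ge a\,\mathrm{dist}(d,Z)^2$ on $Y$ for some $a>0$ [LS00].

By the first fact, $q\ge0$ on $\mathcal C\cap[-2r,2r]^n$ for some $r>0$. Let $Y=\mathcal C\cap[-r,r]^n$. For $d\in Z$, the quadratic $\tau\mapsto q(\tau d)$ is nonnegative on $[0,2]$ and vanishes at $0$ and $1$, so it is identically zero. Condition 3 then gives $T(d,d,d)\ge0$.

For $d\in Y$, let $\bar d$ be a nearest point of $Z$ and put $e=\|d-\bar d\|$. Since $0\in Z$, we have $\|\bar d\|\le2\|d\|$. Hence
$$T(d,d,d)\ge T(\bar d,\bar d,\bar d)-7\|T\|e\|d\|^2\ge-7\|T\|e\|d\|^2 .$$
For small $d$, inequality (1) now gives
$$f(x+d)-f(x)\ge ae^2-2\|T\|e\|d\|^2-\tfrac L{24}\|d\|^4\ge-\Big(\tfrac{\|T\|^2}{a}+\tfrac L{24}\Big)\|d\|^4 .\qquad∎$$

### A.3 Proof of Lemma 3

Let $q$ be the quadratic Taylor polynomial of $p$ at $0$, and put $H=\nabla^2q$ and $T=\nabla^3p$. On $B_{2R}$,
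$$|p-q|\le\tfrac43R^3,\qquad\|\nabla p-\nabla q\|\le2R^2,\qquad\|\nabla^2p-H\|\le2R.\tag{4}$$
We describe the list as the proof proceeds. It does not depend on $y$. Its first entry is a minimizer $z_q$ of $q$ over $P\cap B_{2R}$, computed by Lemma 1.

**Step 1: choosing a face.** Let $\psi(z)=3R\,\mathrm{dist}(z,B_R)^2$. Its gradient is $6R$-Lipschitz and has norm at most $6R^2$ on $B_{2R}$. Let $y'$ minimize $p+\psi$ over the points of $P\cap B_{2R}$ where every constraint tight at $y$ is tight. Then $p(y')+\psi(y')\le p(y)$.

If $\|y'\|=2R$, then $\psi(y')=3R^3$. By (4), $p(z_q)\le p(y')+\frac83R^3\le p(y)$, and we are done.

Otherwise, let $S$ be the tight set of $y'$, so $|S|\ge\nu(y)$. Let $U$ be the direction space of $A_S$, with orthogonal projection $\Pi$. The point $y'$ is a local minimum of $p+\psi$ on $A_S$. Hence $\|\Pi\nabla p(y')\|\le6R^2$, and $\nabla^2p(y')\succeq-6RI$ on $U$. By (4), $H\succeq-8RI$ on $U$, and $y'$ belongs to the compact convex set
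$$\Lambda=\{z\in P\cap A_S\cap B_{2R}:\ \|\Pi\nabla q(z)\|\le8R^2\}.$$

Call a set $S$ *admissible* if $\Lambda\neq\emptyset$, $H\succeq-8RI$ on $U$, and $\max_\Lambda s_i>0$ for all $i\notin S$. The tight set of $y'$ is admissible. The algorithm carries out the remaining steps for every admissible $S$, and we analyze them for this one.

**Step 2: normalizing.** Give $U$ the Euclidean norm
$$|d|^2=d^\top Hd+9R\|d\|^2\ \ge\ R\|d\|^2 .$$
From now on, lengths and orthogonality in $U$ refer to this norm. If $d=z-z'$ with $z,z'\in\Lambda$, then $\|d\|\le4R$ and $\|\Pi Hd\|\le16R^2$. Therefore $|d|^2\le208R^3\le R^4$.

For each $i\notin S$ take a maximizer of $s_i$ on $\Lambda$, and let $o$ be the average of these points. If $S=[m]$, let $o$ be any point of $\Lambda$. For $i\notin S$ we then have $s_i(o)>0$, and $s_i\le m\,s_i(o)$ on $\Lambda$. On $U$ define
$$\pi(d)=p(o+d)-p(o),\qquad\sigma_i(d)=\frac{s_i(o+d)}{s_i(o)}-1\quad(i\in[m]\setminus S),$$
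and let $\sigma_0=-m^{-2}\sum_{i\in[m]\setminus S}\sigma_i$. All the $\sigma_i$ are linear.

By (4), the first three derivatives of $\pi$ at $0$ have norms at most $10R^{3/2}\le R^2$, $10$ and $1$. The vector $d^*=y'-o$ has $|d^*|\le R^2$, and $\sigma_i(d^*)\ge-1$ for every $i$, including $i=0$.

**Step 3: bounded and free directions.** The linear map $\sigma=(\sigma_i)_{i\in[m]\setminus S}$ has at most $m$ nonzero singular values. The intervals $[D^{-26},D^{-1})$ with $D=R^{3\cdot26^k}$, $0\le k<J$, are disjoint. Choose one that contains at most $\delta m$ singular values, and put $\rho=D^2\ge R^6$.

Split $U=W_1\oplus W_2\oplus Z$ into the singular subspaces above, inside and below this interval. Thus $\dim W_2\le\delta m$, and $\|\sigma(x)\|\le\rho^{-13}|x|$ on $Z$. Write $d=t+x$ with $t\in W:=W_1\oplus W_2$ and $x\in Z$.

Let $Q\subseteq U$ be the polyhedron defined by

- the *original* constraints $\sigma_i\ge-1$ for $i\in[m]\setminus S$;
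- the *added* constraints, namely $\sigma_0\ge-1$ and the bounds $\pm R^2$ on each coordinate in an orthonormal basis of $W_2$.

There are at most $2m+1$ constraints. At any point, at most $\dim W_2+1$ added ones are tight. Also $0,d^*\in Q$ and $o+Q\subseteq P\cap A_S$. We record three facts, with $\eta=\rho^{-5}$.

(a) *If $t+x\in Q$ then $|t|\le\rho$.* The constraints give $\|\sigma(t+x)\|\le m^2+2m\le R^2$. The three subspaces have orthogonal images under $\sigma$, so the $W_1$ component has length at most $DR^2$. The $W_2$ component has length at most $R^3$, and $DR^2+R^3\le\rho$.

(b) *If $t+x\in Q$, $x'\in Z$ and $|x|,|x'|\le\rho^6$, then $(1-\eta)t+x'\in Q$.* At this point each $\sigma_i$, including $\sigma_0$, is at least $-(1-\eta)-2\rho^{-7}\ge-1$. The coordinate bounds are preserved.

(c) *If $|d|\le\rho$ then $|\pi(d)|\le\rho^3$ and $|\nabla\pi(d)|\le\rho^2$.* This follows from the derivative bounds in Step 2. In particular $\pi(d^*)\ge-\rho^3$.

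**Step 4: three cases.** It suffices to find $d\in Q$ with $\pi(d)\le\pi(d^*)+1/R$ such that either $o+d$ is listed, or more than $\delta m$ original constraints are tight at $d$. By (c), the value condition holds whenever $\pi(d)\le-\rho^3$. Every $d$ below has $|d|\le3\rho^{12}$, so $\|o+d\|\le\rho^{13}\le R^{\kappa_1}$.

*Case 1: a cubic term in the free directions.* Fix an orthonormal basis $(e_i)$ of $Z$. List all points $o+\rho^{12}u$ with $u=\pm e_i\pm e_j\pm e_k$, allowing repeated indices. They lie in $o+Q$, because $\|\sigma(\rho^{12}u)\|\le3/\rho$.

Suppose $|T(e_i,e_j,e_k)|\ge\rho^{-11}$ for some triple. By polarization, $48\,T(e_i,e_j,e_k)$ is a signed sum of the eight values $T(u,u,u)$. Since these values come in opposite pairs, one of them is at most $-6\rho^{-11}$. For that $u$,
$$\pi(\rho^{12}u)\le3R^2\rho^{12}+45\rho^{24}-\rho^{25}\le-\rho^3 .$$

If there is no such triple, then $|T(x,x,x)|\le n^{3/2}\rho^{-11}|x|^3\le\rho^8$ for $x\in Z$ with $|x|\le\rho^6$. Put
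$$Q'=\{t+x\in Q:|x|\le\rho^6\},\qquad M_t(x)=\nabla^2\pi(t)(x,x),\qquad\lambda=\rho^{-3}.$$
Expanding around $t$ and using (a) and (c), we have in the remaining two cases
$$\big|\pi(t+x)-\tfrac12M_t(x)\big|\le2\rho^8\qquad\text{on }Q'.\tag{5}$$

*Case 2: negative curvature in the free directions.* Suppose $M_t(u)\le-\lambda$ for some $t+x\in Q'$ and some unit vector $u\in Z$. Replacing $t$ by $(1-\eta)t$ changes $M_t(u)$ by at most $\eta\rho=\rho^{-4}$.

For $x'\in Z$ with $|x'|\le\rho^6$, consider the slice $Q(x')=\{t'\in W:t'+x'\in Q\}$. By (a) and (b), it is a polytope containing $(1-\eta)t$. Since $M_{t'}(u)$ is affine in $t'$, the slice has a vertex $t'$ with $M_{t'}(u)\le-\lambda+\rho^{-4}$.

If $\dim W_1>\delta m+1$, take $x'=\rho^6u$. By (5),
$$\pi(t'+x')\le-\rho^9/4+2\rho^8\le-\rho^3.$$
A vertex has at least $\dim W$ tight constraints. At least $\dim W_1-1>\delta m$ of them are original, as required.

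If $\dim W_1\le\delta m+1$, then $\dim W\le2\delta m+1$. The vertices of $Q(0)$ can be enumerated by trying at most $N_\delta$ sets of constraints. For each vertex $t'$, compute a unit vector $u'\in Z$ minimizing $M_{t'}$, and list $o+(1-\eta)t'+\rho^6u'$. This point lies in $o+Q'$ by (b). For at least one vertex,
$$M_{(1-\eta)t'}(u')\le-\lambda+2\rho^{-4}\le-\lambda/2,$$
and (5) again gives $\pi\le-\rho^3$.

*Case 3: neither.* Let $\bar d$ minimize $\pi_\lambda(d)=\pi(d)+\lambda|d|^2$ on the compact set $Q'$. Where $|x|=\rho^6$, inequality (5) gives
$$\pi_\lambda\ge\rho^9/2-2\rho^8>0=\pi_\lambda(0).$$
So the bound on $|x|$ is not tight at $\bar d$. Moreover,
$$\pi(\bar d)\le\pi_\lambda(\bar d)\le\pi(d^*)+\lambda R^4\le\pi(d^*)+1/\rho.\tag{6}$$

Let $E$ be the set of constraints of $Q$ that are tight at $\bar d$. If $|E|>2\delta m+1$, more than $\delta m$ of them are original, and we are done.

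Otherwise, note that $\bar d$ is a local minimum of $\pi_\lambda$ on the affine space where $E$ is tight. Let $V_E$ be the direction space of that affine space. By Lemma 2, $\bar d$ is feasible for the convex program
$$\min\{\pi_\lambda(d):\ d\in Q',\ E\text{ is tight at }d,\ \nabla^2\pi_\lambda(d)\succeq0\text{ on }V_E\}.\tag{7}$$
For every $E$ with $|E|\le2\delta m+1$ for which (7) is feasible, list $o+d$ for a minimizer $d$. By (6), one of these points has the required value.

Each admissible $S$ costs $N_\delta\,\mathrm{poly}(n,m)$ operations, which completes the proof. ∎

**Remark 2.** The proof does not need exact semidefinite feasibility. In (7) one may replace $\lambda$ by $\lambda+\rho^{-14}$ and relax the bound on $|x|$ to $2\rho^6$. Both nonlinear constraints then hold at $\bar d$ with margin at least $\rho^{-14}$, and the objective at $\bar d$ rises by at most $1/\rho$. It is enough to solve the resulting program to additive accuracy $1/\rho$.

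### A.4 Proof of Lemma 5

Suppose $f(z)\ge0$. We exhibit a feasible $y$ that violates Definition 2. Note that $r\le r^\alpha\le\gamma/64$.

If $\|z\|\le r$, take $y=rv$. Then $\|y-z\|\le2r\le1$, and
$$f(z)-f(y)\ge\gamma r^3-r^4>\gamma r^3/2.$$
On the other hand, $\epsilon+C(2r)^{3+\alpha}\le r^4+\gamma r^3/4<\gamma r^3/2$.

If $\|z\|>r$, let $\ell=r^2/(16C)$ and $\tau=1-\ell/\|z\|\ge\frac12$, and take $y=\tau z$. Then $\|y-z\|=\ell$, and
$$f(y)=\tau^3f(z)-\tau^3(1-\tau)\|z\|^4\le f(z)-\ell r^3/8 .$$
But $C\ell^{3+\alpha}\le C\ell^3\le\ell r^3/16$, and $\epsilon<r^5/(256C)=\ell r^3/16$. ∎

### A.5 Proof of Theorem 9

We start from Nesterov's cubic form [Nes03]. For a graph with clique number $\omega$, take a variable $a_i$ for each vertex and $a_{ij}$ for each edge. Let $x$ be the vector of all these variables, and let
$$h(x)=\tfrac14\sum_{\text{edges }ij}a_{ij}a_ia_j,\qquad M=\max_{\|x\|=1}h(x).$$

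The Motzkin–Straus theorem [MS65] says that the maximum of $\sum_{\text{edges}}a_i^2a_j^2$ subject to $\sum_ia_i^2=1$ is $(1-1/\omega)/2$. Apply Cauchy–Schwarz to the edge variables, and optimize the split of the norm between the two groups. This gives $M^2=(1-1/\omega)/216$.

Consecutive clique numbers give values of $M$ that differ by $\Omega(\omega^{-2})$. So it is NP-hard to distinguish $M\le\beta$ from $M\ge\beta+\gamma$, for given rationals $0<\beta\le\frac1{12}$ and $\gamma\ge1/\mathrm{poly}(n)$. Always $M\le\frac1{12}$. Let $v$ be a unit vector with $h(v)=M$.

**Part 1.** Let $\alpha$ and $C\ge1$ be the parameters of the solver. Choose positive rationals $\tau,\theta$ with $\tau^2+\theta^2=1$, $\theta^\alpha<\gamma/(626C)$ and $1/\theta\le\mathrm{poly}(n)$. Put
$$X=\{(t,x):t^2+\|x\|^2\le1,\ t\le\tau\},\qquad f(t,x)=-t-h(x),\qquad\epsilon=\frac{\theta^4}{32C}.$$
On $X$, the second and third derivatives of $f$ have norm at most $6M\le\frac12$. Starting from $0$ we have $\Delta\le2$. We show that comparing the value at the solver's output with $-\tau-\beta\theta^3$ decides the instance.

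*Suppose $M\le\beta$.* If $\|x\|\le\theta$, then $f\ge-\tau-\beta\theta^3$. If $\|x\|=a\ge\theta$, then $f\ge-\sqrt{1-a^2}-\beta a^3$, which is increasing in $a$. Hence $f\ge-\tau-\beta\theta^3$ on all of $X$.

*Suppose $M\ge\beta+\gamma$,* and let $z=(t,x)$ be an $(\epsilon,C,\alpha)$-point. Move from $z$ a fraction $\eta=\theta^2/(16C)$ of the way to $(\tau,0)$. This step has length at most $2\eta$. Since $\langle\nabla f(z),(\tau,0)-z\rangle=t-\tau+3h(x)$, Definition 2 gives
$$t-\tau+3h(x)\ge-\epsilon/\eta-\eta-8C\eta^2\ge-\theta^2 .$$
We also have $1-\tau\le\theta^2$ and $3h(x)\le\|x\|^2/4\le(1-t)/2$. Together these give $1-t\le4\theta^2$.

So $z$ is within $\sqrt8\,\theta$ of $(1,0)$. The feasible point $y=(\tau,\theta v)$ is within $\sqrt2\,\theta$ of $(1,0)$, and hence $\|y-z\|\le5\theta\le1$. Applying Definition 2 again,
$$f(z)\le f(y)+\epsilon+625C\theta^{3+\alpha}\le-\tau-(\beta+\gamma)\theta^3+626C\theta^{3+\alpha}<-\tau-\beta\theta^3 .$$

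**Part 2.** Let $f=f_2+f_3+f_4$, where
$$f_2=t-s^2,\qquad f_3=\beta s^3-h(x),\qquad f_4=(s^2+\|x\|^2)^2 .$$
On $X$ we have $f_2\ge e:=\max\{0,\|x\|^2-s^2\}$. In particular the feasible level sets of $f$ are compact.

*Suppose $M\ge\beta+\gamma$.* Along the feasible curve $(r^2,r,rv)$ we have $f\le-\gamma r^3+4r^4$. So the origin is not a third order local minimum.

*Suppose $M\le\beta$.* Since $a^3-s^3\le\frac32a(a^2-s^2)$ for $0\le s\le a$, and $e\le\|x\|^2$, we get
$$-3f_3\le\tfrac92\beta\|x\|e\le(1+\|x\|^2)e\le f_2+f_4 .$$
For any $(t,s,x)\in X$, the curve $r\mapsto(r^2t,rs,rx)$ is feasible for $r\ge0$. The derivative of $f$ along it at $r=1$ is
$$2f_2+3f_3+4f_4\ge f_2+3f_4,$$
which is positive except at the origin. So the origin is the global minimum and the only third order local minimum.

Comparing any third order local minimum with the origin therefore decides the instance. ∎
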